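# Memorize in order to learn: a memory–sample law for ResMem on subpopulation mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual memorization (ResMem) trains a small model and afterwards stores its residuals in a nearest-neighbor memory. We ask what changes when the memory is available *during* training. We study $n$ examples from an equal mixture of $M\ge n$ subpopulations with random centers, all labeled by one simple rule. When $n\ll M$, a test point almost never has a neighbor in the training set.

For noisy clusters in $\{\pm1\}^d$ with $M$ polynomial in $d$, one gradient step through a gated memory of $B\le n/2$ examples, followed by a table lookup, learns every $k$-junta once $nB\ge 2^{O(k)}M\log d$. Assuming that noisy parities on $k=o(\log d)$ variables are hard to learn, we prove two converses at the resulting sample size $n=M^{1/2+o(1)}$.

- Efficient sequential ResMem stays at chance if it uses a small training state, few neighbors and a bounded number of epochs.
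- Every efficient one-pass learner that beats chance by a constant must hold, on average over training, $n^{1-o(1)}$ bits about its sample beyond what the data distribution determines.

The underlying theorem is unconditional. For a bounded number of data orders, a learner with $s$ bits and $P$ passes cannot detect $t+1$ examples from one subpopulation unless $Ps(n/M)^t\gtrsim1$, up to logarithmic factors. For noiseless parities on near-duplicate data, we also prove an unconditional one-pass law $n=\widetilde\Theta(Md/s)$ for $d\log^3d\le s\le d^2/25$ and polynomial $M\ge d^3$.

## 1 Introduction

The long-tail account of memorization places its benefit at test time. A rare training example is worth keeping because a similar test example may arrive [11, 5]. ResMem [23] makes this mechanism explicit. It trains a base model, stores the residuals, and corrects each test prediction with the residuals of nearby training points.

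Yang et al. [23] leave the joint training of the two components open, and suggest that it could greatly reduce training time. Their theory concerns samples so large that every test point has a close neighbor. This leaves a basic question: *can explicit memory help a small model learn its rule, even when the memory contains nothing close to the test point?*

We show that it can, and that under a hardness assumption the saving in time is superpolynomial. The mechanism is the birthday effect. With $M$ subpopulations, test points acquire neighbors at $n\approx M$, but training points begin to neighbor *each other* at $n\approx\sqrt M$. Comparing two similar examples reveals which of their differences affect the label. To make the comparison, a learner must remember the first example until the second arrives, without knowing which examples will find a partner.

Our contributions are:

1. We determine, up to logarithmic factors and the size of one example, when a bounded-memory learner can collect groups of related examples. This holds for every fixed group size and any number of passes in a bounded number of orders. The upper bound requires that related examples be recognizable (Section 3.2).
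2. We show that a jointly trained, gated ResMem learns every junta on hypercube clusters. Assuming that noisy sparse parities are hard, we show that small sequential ResMem fails on the same data, and that efficient one-pass learners of any size must memorize (Section 3.4).
3. We prove an unconditional one-pass law for parities on near-duplicates. Assuming that learning parity with noise is hard, we also show that every group size gives a separate threshold (Section 4).

### 1.1 Applicable scenarios

- **Many rare subpopulations.** The main regime is $\sqrt M\ll n\ll M$. Related pairs exist, but almost every example is the only one of its kind.
- **A simple rule that is hard to find.** The final model is tiny, and the obstacle is the search for its features.
- **A small training state.** The state cannot hold the data set. Theorem 3(c) also covers large models trained for one epoch, and says how much they must memorize implicitly.

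## 2 Related work

### 2.1 Memorization for generalization: prior work

**Memorization can be statistically necessary.** Feldman [11] and Cheng et al. [7] show that accurate learners must fit their training labels in certain models. Brown et al. [5] and Feldman et al. [13] show that the *final* model must retain information about its sample. We use their measure of excess memorization, their style of cluster model, and their idea of applying strong data processing. In our setting the final model needs no information about the sample. The memorization is temporary, and its cause is computational.

**Memory can be necessary during training.** Unconditional memory lower bounds are known for parities [20], subpopulation tasks [4] and high-dimensional estimation [10, 24]. Such bounds cannot exceed the size of a statistically sufficient sample. Our conditional bounds exceed that size by an arbitrary polynomial factor. Garg et al. [14] use cryptography to force efficient learners to *output* large models, whereas our output stays small.

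### 2.2 Relation to existing algorithms and techniques

**Learning from related pairs.** Bshouty et al. [6] learn DNF formulas from correlated pairs supplied by an oracle. Estimating Fourier weights from such pairs is their idea. Cornacchia et al. [8] give a gradient method for juntas on random walks. Scoring features by comparing neighbors goes back to Relief [18] and neighbourhood components analysis [15]. Feldman and Ghazi [12] separate statistical queries by the number of examples they inspect. Our learner has no oracle for pairs, and we determine the cost of finding them.

**Streaming switching lemmas.** Jaeger and Tessaro [16], Dinur [9] and Shahaf et al. [21] bound how well a small-memory algorithm distinguishes sampling with and without replacement. The case $t=1$ of Theorem 1, for a fixed order, is essentially Dinur's result. Lemma 8 is an entropy argument in the style of [21].

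Our proof of Theorem 1 also draws on the idea that disjointness bounds can be linear in the advantage [2]. Planted repetitions appear in the needle problem as well [3]. To our knowledge, the law for general $t$ and several orders is new, as are the learning theorems below.

**Retrieval-augmented models.** kNN-LM [17] and ResMem add retrieval after training. Basu et al. [1] give statistical guarantees for training a retriever and a predictor together. Our separation between joint and sequential training is computational.

## 3 Theoretical results

### 3.1 Assumptions and setting

**Assumption 1 (Subpopulation mixture).** Centers $c_1,\dots,c_M$ are drawn independently from a law $\mu$ and hidden from the learner. Each example $Z=(x,y)$ is generated by choosing a uniform index $I\in[M]$ and applying a fixed random map to $c_I$. The law $\mu$ and the map may depend on the target $f_\star$. The training set has $2\le n\le M$ examples.

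Write $D$ for the law of an example with a fresh center. A *$t$-tuple* consists of $t$ examples generated from one fresh center. *Accuracy* is the probability of predicting $f_\star(x)$ at a test input from the same mixture, averaged over all randomness.

**Assumption 2 (Juntas on hypercube clusters).** Fix $\rho\in(0,1)$ and $\alpha>0$, and let $M=\lceil d^\alpha\rceil$. Centers are uniform in $\{\pm1\}^d$. An input is obtained by flipping each coordinate of its center independently with probability $(1-\sqrt\rho)/2$. The target $f_\star:\{\pm1\}^d\to\{\pm1\}$ depends on at most $k$ coordinates. Each label is flipped independently with a fixed probability $\eta\le1/10$.

Two inputs from one subpopulation are therefore marginally uniform, with correlation $\rho$ in each coordinate.

**Assumption 3 (Noisy sparse parities are hard).** We have $k=k(d)=o(\log d)$, and the following holds. Given independent uniform examples labeled by a random parity on $k$ coordinates with $\eta=1/10$, every polynomial-time algorithm has accuracy at most $1/2+o(1)$ at a fresh uniform input.

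This is commonly conjectured whenever $k\to\infty$. Algorithms such as [22] take time $d^{\Omega(k)}$.

**Learners.** A *$(P,s)$-learner* makes $P$ passes over the training set and retains at most $s\ge1$ bits between examples. Its updates are arbitrary. They may depend on the time step and on a random seed that is independent of the data. The seed also fixes the order of each pass. If at most $R$ distinct orders are used, put
$$L=(C_0R\log n)^R,$$
where $C_0$ is a sufficiently large universal constant. Thus $L=O(\log n)$ for any number of passes in one order. A learner is *efficient* if it runs in time polynomial in $d$.

**Sequential ResMem.** A $(P,s)$-learner trains the base model. At test time, each training example receives a score computed from that example, the base model and the test input. The prediction is any function of the base model, the test input and the $\kappa$ highest-scoring examples. We call the method efficient if all these steps are efficient. This definition includes ResMem with a learned embedding, and kNN-LM. The stored training set does not count toward $s$.

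**Joint ResMem.** Call $x,x'$ *close* if $\langle x,x'\rangle\ge\rho d/2$. Let $\sigma$ be the logistic function, and set
$$\Delta=(1-\rho^2)(\rho/2)^k,\qquad K=\lceil200\Delta^{-2}\log d\rceil .$$
Start with a base predictor $f_0$, whose residuals are $r=y-f_0(x)$.

1. **Memorize.** Store the first $B$ inputs and their residuals. A new input overwrites a stored input that is close to it.
2. **Learn through the memory.** When a later input $x$ is close to a stored pair $(x',r')$ that has not yet been retrieved, predict
$$f_0(x)+\sigma\Big(\sum_{i=1}^d a_i(x_ix_i'-\rho)\Big)\,r'.$$
The gate is a function of a Hamming distance with trainable weights $a$. Average half the squared error over the first $K$ such examples, and take one gradient step of size 4 from $a=0$.
3. **Predict in the learned embedding.** Embed inputs by keeping the coordinates $\widehat J=\{i:a_i>\Delta/2\}$. Among the $K$ retrieved examples, average the residuals of those with the same embedding as the test input. Add $f_0$ and take the sign.

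### 3.2 A decomposition of the training set

The hidden indices partition the training set into blocks. Define the *$t$-thinned* training set by giving a fresh center to every example whose block has more than $t$ members. It can be generated from independent $t$-tuples. For $t=1$ it is simply an i.i.d. sample from $D$.

**Theorem 1 (Large groups are invisible).** *Under Assumption 1, fix a target and an integer $t\ge1$. Run any $(P,s)$-learner on the training set and on the $t$-thinned training set. The two joint laws of its seed and final state differ in total variation by at most*
$$\min\{n,\,PsL\}\,(n/M)^t .$$

There is no restriction on running time. A buffer of raw examples gives the converse.

**Proposition 2 (A buffer finds them).** *Under Assumption 1, let $n\ge2t$ and $PB\le n/2$. Suppose we can test whether two examples share a subpopulation. With $P$ passes in one order and room for $(t+1)B$ examples, we can extract at least*
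$$K'=\frac{PB}{16}\Big(\frac n{2tM}\Big)^t$$
*groups of $t+1$ related examples, except with probability $3/K'$. Given the hidden indices, these groups are independent $(t+1)$-tuples.*

These statements apply to every class of targets. When $PsL(n/M)^t\ll1$, a learner can be simulated from $t$-tuples. When $PB(n/M)^t\gg1$, a learner with the test has access to $(t+1)$-tuples.

### 3.3 A decomposition of the gradient

Let $(x,r)$ and $(x',r')$ come from one fresh hypercube cluster, and put $\xi_i=x_ix_i'-\rho$. Step 2 sets $a_i$ to the average of $(rr'-r'^2/2)\,\xi_i$ over the retrieved pairs. Expand the mean residual as
$$\mathbb E[r\mid x]=\sum_{T\subseteq[d]}\widehat r(T)\prod_{j\in T}x_j .$$

The variable $\xi_i$ is centered and independent of $(x',r')$, so the term $r'^2\xi_i$ has mean zero. In coordinate $i$ we have
$$\mathbb E\xi_i=\mathbb E x_i\xi_i=\mathbb E x_i'\xi_i=0,\qquad \mathbb E x_ix_i'\xi_i=1-\rho^2 .$$
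In every other coordinate, $\mathbb Ex_j=\mathbb Ex_j'=0$ and $\mathbb Ex_jx_j'=\rho$. Independence of the coordinates gives
$$\mathbb E\big[(rr'-r'^2/2)\,\xi_i\big]=(1-\rho^2)\sum_{T\ni i}\rho^{|T|-1}\,\widehat r(T)^2. \tag{1}$$

The right side is a sum of squares. It is positive exactly for the coordinates on which the mean residual depends. The gradient through the memory thus points to the features that the base model has yet to learn.

### 3.4 Main theoretical result

To cover models of any size, consider a one-pass learner whose state $W_j$ is computed from $W_{j-1}$, $Z_j$ and fresh coins. Its average *excess memorization* is
$$\mathrm{Mem}=\frac1n\sum_{j<n}I\big(W_j;\,Z_1,\dots,Z_j\ \big|\ f_\star,c_1,\dots,c_M\big).$$
The conditioning reveals the entire data distribution, so only information about the particular sample is counted.

**Theorem 3 (Memorizing in order to learn).** *Suppose Assumptions 1 and 2 hold, and let $d\to\infty$.*

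*(a) If $B\le n/2$ and $nB\ge32MK$, then for every $k$-junta, joint ResMem with $f_0=0$ outputs $f_\star$ exactly with probability $1-o(1)$. It is efficient, makes one pass, and uses $O(Bd)$ bits.*

*Now suppose also that Assumption 3 holds, that $f_\star$ is a random parity on $k$ coordinates, and that $\eta=1/10$.*

*(b) Every efficient $(P,s)$-learner with $PsLn=o(M)$ has accuracy at most $1/2+o(1)$. So does efficient sequential ResMem whenever $P(s+\kappa d)Ln=o(M)$.*

*(c) Fix $\gamma,\varepsilon>0$ and let $n\le M^{1-\gamma}$. Every efficient one-pass learner, of any size, with accuracy at least $1/2+\varepsilon$ satisfies*
$$\mathrm{Mem}\ge c\,\varepsilon^2M/n$$
*for all large $d$, where $c>0$ depends only on $\rho,\alpha,\gamma$.*

The proof is in Appendix C. Since $K=d^{o(1)}$ under Assumption 3, the necessary and sufficient memory agree up to a factor $d^{1+o(1)}$. This holds however large the exponent in $M=\lceil d^\alpha\rceil$ is.

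To interpret the result, take $B=\lceil4\sqrt{MK}\rceil$ and $n=2B=M^{1/2+o(1)}$.

- A test point shares a subpopulation with a training point with probability at most $M^{-1/2+o(1)}$.
- Joint ResMem stores half the training set and learns the rule exactly.
- Sequential ResMem stores all of it and stays at chance, provided $R=O(1)$ and $P(s+\kappa d)\le n^{1-\gamma}$ for a fixed $\gamma>0$.
- Every efficient one-pass learner that beats chance by a constant has $\mathrm{Mem}\ge n^{1-o(1)}$, although the rule has only $O(k\log d)$ bits.

Some computational restriction is needed in (b) and (c). With unlimited time, $O(k\log d)$ stored examples identify the parity.

## 4 Two further tasks

### 4.1 A law without hardness assumptions

**Setup.** Centers are uniform in $\{\pm1\}^d$, and each coordinate is flipped with probability $1/d$. Related examples are therefore near-duplicates. Labels are given, without noise, by the parity of a uniformly random subset of all $d$ coordinates.

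**Theorem 4.** *In this setup, let $M=\lceil d^\alpha\rceil$ for a fixed $\alpha\ge3$, and let $d\log^3d\le s\le d^2/25$. Let $n_\star$ be the least sample size at which a $(1,s)$-learner recovers the parity with probability at least $2/3$. For large $d$,*
$$c\,\frac{Md}{s}\le n_\star\le C\,\frac{Md\log^2d}{s},$$
*where $c,C>0$ depend only on $\alpha$. The lower bound allows unlimited time. The upper bound is attained by an efficient memory with hashed keys.*

Here $n_\star=o(M)$ throughout, so the test point again has no neighbor with high probability.

### 4.2 Every group size matters

**Setup.** Fix $t\ge1$ and draw $\theta\in\mathbb F_2^d$ uniformly. A center consists of a uniform tag $u\in\mathbb F_2^d$ and $t+1$ labeled points. The points $v_1,\dots,v_t$ are independent and uniform, and
$$v_0=v_1+\dots+v_t+e_J$$
for a uniform $J\in[d]$. Each point $v$ carries the label $\langle\theta,v\rangle$, flipped once and for all with probability $1/10$. An example is the tag together with one uniformly chosen labeled point. The target is $f_\star(u,v)=\langle\theta,v\rangle$.

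The *LPN assumption* is Assumption 3 with a uniformly random parity in place of the sparse one.

**Theorem 5.** *In this setup, let $M=\lceil d^\alpha\rceil$ and $n\le M$. There is a constant $C=C(t,\alpha)$ such that the following hold.*

*(a) If $s\ge Cd\log d$, $Ps\le n$ and $Ps(n/M)^t\ge Cd^2\log d$, an efficient $(P,s)$-learner recovers $\theta$ with probability $1-o(1)$.*

*(b) Under the LPN assumption, every efficient $(P,s)$-learner with $PsL(n/M)^t=o(1)$ has accuracy at most $1/2+o(1)$.*

Under LPN, each exponent $t$ in Theorem 1 is therefore the learning threshold of some task.

## 5 Discussion and future works

**Unequal subpopulations.** We assume equal weights and independent centers. In a Zipf mixture, frequent subpopulations supply related pairs cheaply. Whether the rare ones must still be memorized should depend on how much of the rule the frequent ones reveal.

**Many reshuffled epochs.** The factor $L$ is $n^{o(1)}$ for $R=o(\log n/\log\log n)$ distinct orders. For much larger $R$, Theorem 1 loses its dependence on memory. It also does not cover learners that choose their access order from the data.

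**Practical joint training.** Our algorithm adds a gate to ResMem, knows $\rho$ and $k$, and takes a single gradient step. We have not analyzed deep networks or run experiments. The theory suggests one test: train with a memory, discard it, and measure the gain on test points that have no close training neighbor.

## A Some results for a planted group

Information is measured in nats. For a density $q$ with respect to $\mu$, write $\mathrm{KL}(q)=\mathbb E_\mu[q\log q]$.

**Lemma 6 (Overlap of densities).** *For bounded probability densities $q_1,\dots,q_b$,*
$$\mathbb E_\mu\prod_{\ell=1}^b q_\ell\ \ge\ 1-5b\sum_{\ell=1}^b\mathrm{KL}(q_\ell).$$

*Proof.* Let $U_+=\sum_\ell(q_\ell-1)_+$ and $U_-=\sum_\ell(1-q_\ell)_+$. Pointwise,
$$\prod_\ell q_\ell\ge(1+U_+)(1-U_-).$$
Since $\mathbb EU_+=\mathbb EU_-$, the expectation of the product is at least $1-\mathbb E[U_+U_-]$.

Put $u_\ell=\sqrt{q_\ell}-1$. Then
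$$(q_\ell-1)_+(1-q_m)_+\le(u_\ell^2+2|u_\ell|)\min\{1,2|u_m|\}\le3u_\ell^2+2u_m^2 .$$
Sum over $\ell$ and $m$, and use $\mathbb Eu_\ell^2\le\mathrm{KL}(q_\ell)$. ∎

**Lemma 7 (One planted group).** *Let $2\le b\le N$. Under $\mathbb Q$, the $N$ inputs of a $(P,s)$-learner are i.i.d. from $\mu$. Under $\mathbb P$, a uniformly random set of $b$ positions shares one draw from $\mu$, and the other inputs are independent draws. The two joint laws of seed and final state differ in total variation by at most*
$$\frac{5b^3Ps\,\big(b\lceil\log_2N\rceil\big)^R}{N-b+1}.$$

*Proof.* Fix the seed. Let $(\tau_1,\dots,\tau_b)$ be the planted positions, listed in random order.

**Isolating the positions.** For each of the $R$ orders, halve the ordered list of positions recursively. This gives a binary tree of intervals of depth at most $\lceil\log_2N\rceil$. Let $A_\ell^p$ be the largest interval in the tree for pass $p$ that contains $\tau_\ell$ and no other planted position. For each $p$, these $b$ intervals are disjoint. Put $A_\ell=\bigcap_pA_\ell^p$.

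Given all the intervals $A_\ell^p$, the planted tuple is uniform on $A_1\times\dots\times A_b$. Indeed, the parent of $A_\ell^p$ contains another planted position, and hence contains that position's whole interval. Moving each $\tau_\ell$ within $A_\ell$ therefore changes none of the intervals.

Now fix all planted positions except $\tau_\ell$. In each tree, the maximal intervals that avoid them partition the other $N-b+1$ positions. Each such interval is the sibling of a node on the path to a fixed planted position, so there are at most $b\lceil\log_2N\rceil$ of them. The set $A_\ell$ is the cell containing $\tau_\ell$ in the common refinement of these $R$ partitions. Each nonempty cell contributes $1/(N-b+1)$ to the mean of $1/|A_\ell|$. Hence
$$\mathbb E\frac1{|A_\ell|}\le\frac{(b\lceil\log_2N\rceil)^R}{N-b+1}. \tag{2}$$

**Reducing to a protocol.** Condition on all the intervals and on the inputs outside $\bigcup_\ell A_\ell$. These inputs have the same law under $\mathbb P$ and $\mathbb Q$. Let $X_\ell$ be the list of inputs in $A_\ell$.

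During the interval $A_\ell^p$ of pass $p$, the only inputs that are not fixed belong to $X_\ell$. Outside these intervals, all inputs are fixed. Let $\Theta$ record the state at the end of every interval in every pass. It has at most $bPs$ bits and determines the final state.

Each recorded state is a function of the preceding one and of a single $X_\ell$. Thus every event $\{\Theta=\vartheta\}$ is a product $\{X_1\in E_1\}\cap\dots\cap\{X_b\in E_b\}$.

**Comparing the transcripts.** Fix $\vartheta$ with $\mathbb Q(\vartheta)>0$. Let $q_\ell$ be the density of a uniformly chosen coordinate of $X_\ell$, under $\mathbb Q$ conditioned on $X_\ell\in E_\ell$. Relative entropy is convex, and it is superadditive over coordinates when the reference is a product measure. Therefore
$$\mathrm{KL}(q_\ell)\le\frac{\log(1/\mathbb Q(X_\ell\in E_\ell))}{|A_\ell|}\le\frac{\log(1/\mathbb Q(\vartheta))}{|A_\ell|}.$$

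Under $\mathbb P$, the lists $X_\ell$ are independent given the shared value. Hence $\mathbb P(\vartheta)/\mathbb Q(\vartheta)=\mathbb E_\mu\prod_\ell q_\ell$. By Lemma 6, the total variation between the two transcripts is
$$\sum_\vartheta\mathbb Q(\vartheta)\Big(1-\frac{\mathbb P(\vartheta)}{\mathbb Q(\vartheta)}\Big)_+\le5b\,H_{\mathbb Q}(\Theta)\sum_\ell\frac1{|A_\ell|}\le5b^2Ps\sum_\ell\frac1{|A_\ell|}.$$
Average over the conditioning and apply (2). ∎

## B Proofs of Theorem 1 and Proposition 2

Write $\lambda=n/M\le1$.

### B.1 Proof of Theorem 1

Some block has more than $t$ members with probability at most $M\binom n{t+1}M^{-t-1}\le n\lambda^t$. This gives the first bound.

For the second, write each example as a function of its center and of independent noise attached to its position. Add these noise variables to the seed. We may then regard the learner as reading the centers themselves.

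Condition on the block sizes $n_1,\dots,n_M$, and let $N_1$ be the number of blocks of size one. Thin the blocks with $n_m>t$ one at a time.

At the step for a block of size $b$, condition on the positions and centers of all other intact blocks of size at least two. Absorb these fixed inputs into the update rules. What remains is a $(P,s)$-learner with at most $R$ orders on $N\ge N_1+b$ positions. By exchangeability, the current block is a uniformly random subset of these positions. All the others have independent centers. Lemma 7 and the triangle inequality bound the total distance by
$$5Ps\lceil\log_2n\rceil^R\;M\sum_{b>t}b^{R+3}\;\mathbb P(n_1=b)\;\mathbb E\Big[\frac1{N_1+1}\,\Big|\,n_1=b\Big]. \tag{3}$$

We claim that the last expectation is $O(b/n)$. This is immediate for $b>n/2$. Otherwise, there are $n'=n-b\ge n/2$ remaining draws from $M-1\ge n'$ subpopulations. The conditional mean of $N_1$ is then at least $n'/e$. Changing one draw changes $N_1$ by at most 2, so its variance is $O(n)$ by the Efron–Stein inequality. Chebyshev's inequality gives $N_1\ge n'/(2e)$ except with probability $O(1/n)$, which proves the claim.

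Also, $\mathbb P(n_1=b)\le\lambda^b/b!$. Thus (3) is at most a universal constant times
$$Ps\lceil\log_2n\rceil^R\,\lambda^t\sum_{b\ge1}\frac{b^{R+4}}{b!}.$$
By Dobiński's formula, the sum is $e$ times the $(R+4)$th Bell number. It is therefore at most $e(R+4)^{R+4}\le(CR)^R$. This gives the bound $PsL\lambda^t$. ∎

### B.2 Proof of Proposition 2

Let $m=PB$. In pass $p$, store the $p$th batch of $B$ examples. Discard a stored example if its subpopulation appears again later among the first $m$ positions. For each survivor, collect the first $t$ related examples after position $m$. Output the completed groups at the end of the pass.

Over all passes, each subpopulation seen in the first $m$ positions has exactly one survivor. The selected positions depend only on the hidden indices, and different groups have different centers. This proves the independence claim.

Each of the first $m\le M/2$ draws is new with conditional probability at least $1/2$. So there are at least $m/4$ survivors, except with probability $e^{-m/8}$.

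At least $n'=\lceil n/2\rceil$ draws remain. Each survivor completes its group with probability at least
$$\binom{n'}tM^{-t}(1-1/M)^{n'-t}\ge\frac12\Big(\frac n{2tM}\Big)^t.$$
Given at least $m/4$ survivors, the number of completed groups thus has mean at least $2K'$. Multinomial counts are negatively associated [19], so its variance is at most its mean. By Chebyshev's inequality, it falls below $K'$ with probability at most $2/K'$. Finally, $e^{-m/8}\le e^{-2K'}\le1/K'$. ∎

## C Proof of Theorem 3

### C.1 Joint ResMem succeeds

The inner product of two inputs has mean $\rho d$ if they are related, and mean $0$ otherwise. By Hoeffding's inequality, closeness identifies the related pairs exactly, except with probability $n^2e^{-\rho^2d/8}=o(1)$. It therefore suffices to analyze the algorithm with an exact test.

Apply Proposition 2 with $P=t=1$. Since $nB\ge32MK$, Step 2 obtains $K$ pairs except with probability $3/K=o(1)$. Given the hidden indices, these pairs are independent.

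Let $J$ be the set of coordinates on which $f_\star$ depends. With $f_0=0$, we have $\widehat r=(1-2\eta)\widehat f_\star$. Equation (1) gives $\mathbb Ea_i=0$ for $i\notin J$.

For $i\in J$, the sum $\sum_{T\ni i}\widehat f_\star(T)^2$ is the probability that flipping coordinate $i$ changes $f_\star$. This is at least $2^{1-k}$, so
$$\mathbb Ea_i\ge0.64\,(1-\rho^2)(\rho/2)^{k-1}\ge\Delta .$$

Each $a_i$ is an average of $K$ independent terms in $[-3,3]$. By Hoeffding's inequality and a union bound, $\widehat J=J$ except with probability $2d\,e^{-K\Delta^2/72}=o(1)$.

For $z\in\{\pm1\}^J$, consider
$$S_z=\sum_{j=1}^K y_j'\,f_\star(z)\,\mathbf 1\{(x_j')_J=z\},$$
where $(x_j',y_j')$ are the retrieved examples. The terms are independent and bounded by one. Each has mean at least $0.8\cdot2^{-|J|}$ and variance at most $2^{-|J|}$. Bernstein's inequality gives $\mathbb P(S_z\le0)\le e^{-cK2^{-k}}$.

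Since $K\ge200\cdot4^k\log d$, the union bound over all $z$ is $o(1)$. Step 3 therefore outputs $f_\star$ everywhere with probability $1-o(1)$.

The algorithm stores $B$ examples and $O(d)$ counters of $O(\log K)$ bits. Since $B\ge K$, this is $O(Bd)$ bits. ∎

### C.2 Sequential ResMem fails

The test point comes from an unseen subpopulation except with probability $n/M=o(1)$. At this cost, replace it by a uniform input $\widetilde x$ independent of the training set.

We prove the first claim even for learners that receive $\widetilde x$ as part of their seed. For each target, Theorem 1 with $t=1$ lets us replace the training set by an i.i.d. sample from $D$. This changes the accuracy by at most $PsLn/M=o(1)$. The learner is now a polynomial-time algorithm for the problem in Assumption 3, so its accuracy is at most $1/2+o(1)$.

The prediction of sequential ResMem at $\widetilde x$ can be computed by such a learner. First train the base model. Then make one more pass in the last order used, keeping the base model and the $\kappa$ highest-scoring examples seen so far. This uses $P+1$ passes and $s+O(\kappa d)$ bits, so the first claim applies. ∎

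### C.3 Every efficient one-pass learner memorizes

Write $\mathbf c=(c_1,\dots,c_M)$. In the next two lemmas the target is fixed.

**Lemma 8.** *Under Assumption 1, let $\mathbb P_j$ be the law of the state $W_j$ of a one-pass learner. Let $\mathbb Q_j$ be its law on i.i.d. examples from $D$. Then*
$$\mathrm{KL}(\mathbb P_n\,\|\,\mathbb Q_n)\le\frac1M\sum_{j<n}I(W_j;\mathbf c).$$

*Proof.* The next example has marginal law $D$ in both experiments. Data processing and the chain rule give
$$\mathrm{KL}(\mathbb P_{j+1}\|\mathbb Q_{j+1})\le\mathrm{KL}(\mathbb P_j\|\mathbb Q_j)+I(W_j;Z_{j+1}).$$
The index of the next example is independent of $(W_j,\mathbf c)$, and the centers are independent. Hence
$$I(W_j;Z_{j+1})\le\frac1M\sum_{m=1}^MI(W_j;c_m)\le\frac1MI(W_j;\mathbf c).$$
Sum over $j$. ∎

**Lemma 9.** *Under Assumptions 1 and 2, let $n\le M^{1-\gamma}$. There is $\delta=\delta(\rho,\alpha,\gamma)>0$ such that, for every $j\le n$,*
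$$I(W_j;\mathbf c)\le\delta^{-1}I(W_j;Z_1,\dots,Z_j\mid\mathbf c)+1 .$$

*Proof.* Write $W=W_j$ and $X=(x_1,\dots,x_j)$, and let $\mathbf I$ be the sequence of hidden indices. Put
$$b=\Big\lceil\frac{2+1/\alpha}\gamma\Big\rceil,\qquad\delta=\Big(\frac{1-\sqrt\rho}{1+\sqrt\rho}\Big)^b.$$
Call $\mathbf I$ good if no block has more than $b$ members. It is bad with probability at most $n(n/M)^b\le1/(nd)$.

Condition on a good $\mathbf I$. For each observed subpopulation $m$ and coordinate $i$, let $V_{m,i}$ list the $i$th coordinates of its examples. These lists are independent and together make up $X$.

Given $X$, the bits $c_{m,i}$ are independent, and each depends only on its own list. By Bayes' rule, each sign has conditional probability at least $\delta/2$. We can therefore generate each bit by tossing a fair coin with probability $\delta$, and consulting $V_{m,i}$ otherwise. The unobserved centers are independent of everything else.

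Let $U$ be the set of consulted lists. It is independent of $(W,X)$. Order the lists arbitrarily. Because they are independent, the chain rule gives
$$I(W;\mathbf c)\le I(W;V_U\mid U)\le\mathbb E_U\sum_{u\in U}I(W;V_u\mid V_{<u})=(1-\delta)\,I(W;X).$$
Since $W$ and $\mathbf c$ are independent given $X$, we have $I(W;X)=I(W;\mathbf c)+I(W;X\mid\mathbf c)$. So, conditionally on a good $\mathbf I$,
$$I(W;\mathbf c)\le\delta^{-1}I(W;X\mid\mathbf c).$$

For a bad $\mathbf I$, use $I(W;\mathbf c)\le H(X)\le nd$. Now remove the conditioning. Since $\mathbf c$ and $\mathbf I$ are independent,
$$I(W;\mathbf c)\le I(W;\mathbf c\mid\mathbf I)\le\delta^{-1}I(W;X\mid\mathbf c,\mathbf I)+1 .$$
Finally,
$$I(W;X\mid\mathbf c,\mathbf I)\le I(W;X,\mathbf I\mid\mathbf c)=I(W;X\mid\mathbf c)\le I(W;Z_1,\dots,Z_j\mid\mathbf c).\qquad∎$$

To prove part (c), replace the test input by an independent one, as in Section C.2. On i.i.d. examples, the accuracy is at most $1/2+o(1)$. The total variation between $\mathbb P_n$ and $\mathbb Q_n$, averaged over the target, is therefore at least $\varepsilon-o(1)$. Pinsker's inequality, Jensen's inequality and the two lemmas give
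$$2\varepsilon^2-o(1)\le\mathbb E_{f_\star}\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)\le\frac nM\big(\delta^{-1}\mathrm{Mem}+1\big).$$
Since $n/M\to0$, we obtain $\mathrm{Mem}\ge\delta\varepsilon^2M/n$ for large $d$. This completes the proof of Theorem 3. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4

**Lower bound.** We use the following theorem of Raz [20]. There is $\beta>0$ such that any one-pass branching program with at most $d^2/25$ bits, given at most $2^{\beta d}$ independent uniform examples, recovers a uniformly random parity with probability $O(2^{-\beta d})$.

Condition on the seed and the target. Since $I(W_j;\mathbf c)\le s$, Lemma 8 gives $\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)\le ns/M$. The same bound then holds for the joint laws of seed, target and final state.

Recovery has probability at least $2/3$ under the first law. Under the second it has probability $O(2^{-\beta d})$, since $n\le M\le2^{\beta d}$ for large $d$. Data processing for this event gives
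$$\frac{ns}M\ge\frac23\,\beta d\log2-O(1).$$

**Upper bound.** Choose a uniform element $\zeta$ of a field of characteristic two whose size is between $M^2d^3$ and $2M^2d^3$. Define the key
$$h(x)=\sum_{i:\,x_i=-1}\zeta^i .$$
Store the keys and labels of the first $B=\lfloor c's/\log d\rfloor$ examples, together with a $d$-bit estimate of the parity. For a small constant $c'$, this fits in $s$ bits.

Whenever a new example and a stored one satisfy $h(x)+h(x')=\zeta^i$, record that coordinate $i$ belongs to the parity exactly if $y\ne y'$.

Unless $x$ and $x'$ differ in coordinate $i$ alone, this equality makes $\zeta$ a root of a nonzero polynomial of degree at most $d$. A union bound over pairs and coordinates shows that all records are correct, except with probability $1/d$.

Take $n=\lceil C'Md\log^2d/s\rceil$ for a large constant $C'$. The assumptions on $M$ and $s$ give $2B\le n\le M$ for large $d$. By Proposition 2, with probability $1-o(1)$ the comparisons include at least $C''d\log d$ independent related pairs, where $C''$ grows with $C'$.

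A related pair differs in each coordinate independently with probability $p=\frac2d(1-\frac1d)$. It differs in coordinate $i$ alone with probability $p(1-p)^{d-1}=\Omega(1/d)$. For large $C'$, every coordinate is therefore recorded with probability $1-o(1)$. ∎

### D.2 Proof of Theorem 5

**Part (a).** All tags are distinct except with probability $M^22^{-d}$, so they identify the subpopulations. Apply Proposition 2 with $B=\lfloor c_ts/d\rfloor$, where $c_t$ is small enough that the buffer takes at most half the memory and $PB\le n/2$. With probability $1-o(1)$, we obtain $C'd\log d$ independent $(t+1)$-tuples, where $C'$ grows with $C$.

A tuple consists of $t+1$ distinct points with probability $(t+1)!/(t+1)^{t+1}-o(1)$. In that case its points sum to $e_J$. Its labels sum to $\theta_J$ with probability $\frac12(1+0.8^{\,t+1})$.

Keep one vote counter for each coordinate. This takes $O(d\log d)$ bits. For large $C$, Bernstein's inequality and a union bound show that all $d$ majorities are correct with probability $1-o(1)$.

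**Part (b).** Any $t$ of the points $v_0,\dots,v_t$ are independent and uniform, and their labels have independent noise. A $t$-tuple contains at most $t$ of these points. We can thus generate it exactly from LPN examples: draw a tag and $t$ indices in $\{0,\dots,t\}$, and assign a fresh LPN example to each distinct index.

It follows that the $t$-thinned training set can be generated in polynomial time from LPN examples. By Theorem 1, running the learner on it changes the accuracy by at most $PsL(n/M)^t=o(1)$. The hypothesis also gives $n/M=o(1)$, so the test input may be replaced by an independent uniform one. The LPN assumption now bounds the accuracy by $1/2+o(1)$. ∎
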